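# How Many Fourier Modes Do Noisy Samples on the Coordinate Planes Determine?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiscale sparse Fourier algorithm of Choi, Christlieb and Wang (2019) recovers frequency vectors entry by entry, from samples at points with at most two nonzero coordinates. If the bandwidth $N$ is fixed and the dimension $d$ is large, its projections isolate no mode once the number $s$ of random modes exceeds about $N\ln d$. We ask how many modes such samples actually determine. For every fixed even $N$ the answer is $\Theta(d\log d)$. Up to $s=c\,d\log d$, all frequencies are recovered exactly from $O(d^2\log^5 d)$ noisy samples, and no polynomial number of samples improves this order. For coefficients with random phases, polynomial time suffices up to $s=(1-\epsilon)(N-1)d$. As a corollary, a random $d\times s$ sign matrix $V$ is determined by $VV^{T}$ for $s$ up to order $d\log d$, well after $VV^T$ has reached full rank.

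## 1 Introduction

Sparse Fourier algorithms reconstruct a function
$$f(\mathbf x)=\sum_{j=1}^s a_je^{2\pi i\,\mathbf w_j\cdot\mathbf x},\qquad \mathbf w_j\in[-N/2,N/2)^d\cap\mathbb Z^d,$$
from far fewer than $N^d$ of its values. Most high-dimensional methods vary many coordinates of $\mathbf x$ at once. Examples are rank-1 lattices [15], aliasing filters [16], and the recent nonadaptive transform of [6].

The phase-shift algorithms sample differently. The one-dimensional method of [19] was made robust to noise in [9]. Choi, Christlieb and Wang extended it to $d$ dimensions in [7], and to noisy $d$-dimensional data in [8]. After an optional change of variables, they sample along one coordinate axis and shift along another, so every sample lies in a *coordinate plane*. A mode is found when its projection onto some axis collides with no other mode. The recovery theorem of [8] assumes $N>5s$, and [7] calls the failure at small $N$ a curse of small bandwidth. This leaves open whether the obstruction belongs to the decoder or to the samples.

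Samples on the coordinate planes give the pairwise marginals of the spectrum. For $N=2$ they essentially give the matrix $V\operatorname{diag}(a)V^T$, where the columns of $V\in\{\pm1\}^{d\times s}$ encode the frequencies. Kueng and Tropp [18] decompose such a matrix by semidefinite programming when the weights are positive and $s\lesssim\sqrt{2d}$. Odlyzko [21] proved that the span of $(1-o(1))d$ random sign vectors contains no further sign vectors, apart from their negatives. This gives uniqueness from exact data in that range. Sparse Boolean factors with more rows than columns are treated in [5].

For $s>d$ the range of the matrix carries no information. The regime $s=\Theta(d)$ has been studied by methods of statistical physics [2, 4]. We know of no earlier proof of exact recovery for $s>d$, either with noise or with prescribed coefficients such as $a_j=1$.

In this paper we find the order of the largest recoverable sparsity. The table summarizes the results for random frequencies, fixed even $N$, fixed noise level, and polynomially many samples in the coordinate planes.

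| Sparsity | Outcome |
|---|---|
| $s\ge(1+\epsilon)N\ln d$ | No parallel projection isolates a mode (Section 2.1) |
| $s\le(1-\epsilon)(N-1)d$ | Polynomial-time recovery for random phases (Theorem 5) |
| $s\le c\,d\log d$ | Recovery for any coefficients bounded away from zero (Theorem 3) |
| $s\ge C\,d\log d$ | Every algorithm usually fails (Theorem 4) |

Theorem 3 is the main result. Its proof rests on a rigidity theorem for the discrete cube: a map that preserves equal differences and has nearly full entropy is close to a signed permutation, with an error linear in the missing entropy. The closest earlier statement we know is due to Aaronson and Nguyen [1]. It concerns orthogonal matrices that map an inverse-polynomial fraction of the cube into the cube, whereas we need exponentially small fractions.

The decoder of Theorem 3 uses exhaustive search. We do not determine the leading constant, and we do not reach $d\log d$ in polynomial time.

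Section 2 fixes the model and Section 3 proves the rigidity theorem. Section 4 gives the algorithm and its analysis. Section 5 treats optimality and runtime, and Section 6 concludes.

## 2 Preliminaries

### 2.1 Notation and Review

Throughout, $N$ is a fixed even integer and $d\to\infty$. The frequencies $\mathbf w_j=(w_{j,1},\dots,w_{j,d})$ are independent and uniform, and $s$ is known. The coefficients are unknown, do not depend on the frequencies, and are scaled so that $|a_j|\ge1$.

We write $\log$ for the base-2 logarithm and $|z|_0$ for the number of nonzero entries of $z$. The norm $\|\cdot\|$ is the Euclidean or operator norm. A subscript $K$ on a matrix selects the rows in $K$. A *signed permutation* permutes coordinates and negates some of them.

The algorithm of [8] samples at the points $\frac{\ell}{p}\mathbf e_{\tilde k}+\epsilon_\alpha\mathbf e_k$. It can start only if some entry $w_{j,k}$ differs from the $k$th entries of all other frequencies. The expected number of such pairs $(j,k)$ is $sd(1-1/N)^{s-1}$, which tends to zero when $s\ge(1+\epsilon)N\ln d$. From there on, the "worst case scenario" excluded in [8] is the typical case. Partial unwrapping in blocks of a fixed size $d_1$ replaces $(d,N)$ by $(d/d_1,N^{d_1})$. It therefore changes only the constants, here and in our theorems.

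Define the *parity matrix* $V_{kj}=(-1)^{w_{j,k}}$, which is uniform on $\{\pm1\}^{d\times s}$. Put
$$A=V\operatorname{diag}(a),\qquad G(V,a)=V\operatorname{diag}(a)V^T,\qquad \zeta=e^{2\pi i/N}.$$
For $k\ne l$,
$$f(\tfrac12\mathbf e_k+\tfrac12\mathbf e_l)=G(V,a)_{kl},\qquad f(\tfrac12\mathbf e_k)=\sum_jA_{kj},\qquad f(\tfrac12\mathbf e_k+\tfrac1N\mathbf e_l)=\sum_jA_{kj}\zeta^{w_{j,l}}.\tag{2.1}$$

We use three standard facts. Here $H$ is Shannon entropy and $h$ is the binary entropy function.

**(F1)** If a random $X\in\{\pm1\}^s$ has $H(X)\ge s-D$, then
$$\sum_j(\mathbb EX_j)^2\le\sum_j\mathbb E\big(\mathbb E[X_j\mid X_{<j}]\big)^2\le2D.$$
This follows from the chain rule and $1-h(\frac{1+b}2)\ge b^2/2$.

**(F2)** (Friedgut, Kalai and Naor [11].) Let $U$ be uniform on $\{\pm1\}^s$ and let $\phi$ be $\pm1$-valued. Suppose that its *level-one weight* $\sum_j(\mathbb E\,\phi(U)U_j)^2$ is at least $1-\gamma$. Then $\Pr[\phi(U)\ne\varepsilon U_j]=O(\gamma)$ for some $j$ and some sign $\varepsilon$.

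**(F3)** (Complex Littlewood–Offord theorem [17].) Let $c_1,\dots,c_n\in\mathbb C$ have modulus at least $\kappa$. With independent uniform signs,
$$\Pr\Big[\Big|\sum_j\pm c_j\Big|<\kappa\Big]\le2^{-n}\binom n{\lfloor n/2\rfloor}\le\min(\tfrac12,n^{-1/2}).$$

### 2.2 Noise Model

As in [8], a sample at $\mathbf x$ returns $f(\mathbf x)$ plus an independent circular complex Gaussian of fixed variance $\sigma^2>0$. Points may be repeated. The average $\tilde f(\mathbf x)$ of $n_0$ samples satisfies
$$\Pr\big[|\tilde f(\mathbf x)-f(\mathbf x)|>\eta\big]=e^{-n_0\eta^2/\sigma^2}.\tag{2.2}$$

## 3 Entropy Method

This section contains the tool that replaces linear algebra when $s>d$.

### 3.1 Description of the Row Correspondence

Suppose for the moment that $G(V,a)=G(V',a')$ exactly. Let $y_l$ and $x_l$ be the $l$th rows of $V$ and $V'$, written as column vectors. For any set $P$ of rows,
$$A_P\,y_l=V'_P\operatorname{diag}(a')\,x_l .$$
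The matrix $A_P$ has a large kernel. If $|P|$ is a large multiple of $s/\log s$, however, this kernel contains no nonzero vector with small integer entries. This is the coin-weighing phenomenon of Erdős and Rényi [10].

Every difference $x_l-x_{l'}$ therefore determines $y_l-y_{l'}$. In the language of additive combinatorics, $x_l\mapsto y_l$ is a Freiman homomorphism. The rows of $V$ retain most of their entropy after $V_P$ and $V'_P$ are revealed. We show next that these two properties force the correspondence to be nearly a signed permutation.

### 3.2 Analysis of the Row Correspondence

**Theorem 1.** *There is an absolute constant $C_1$ with the following property. Let $X$ be a random vector with support $S\subseteq\{\pm1\}^s$. Let $F:S\to\{\pm1\}^s$ be such that $F(x)-F(x')$ depends only on $x-x'$. Put $Y=F(X)$ and $D=s-H(Y)$. Then some signed permutation $\pi$ satisfies*
$$\mathbb E\,|Y-\pi X|_0\le C_1D.$$

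*Proof.* Since $Y$ is a function of $X$, we have $H(X)\ge s-D$ and $H(X\mid Y)\le D$.

Say that an output $i$ can be matched to an input $j$ if $\Pr[Y_i\ne\varepsilon X_j]\le0.01$ for some sign $\varepsilon$. Choose a maximal matching. After applying a signed permutation to $X$, we may assume that it matches $i$ to $i$ with sign $+1$, for $i$ in a set $I$. Let $J$ be the complement of $I$, and put $\delta_i=\Pr[Y_i\ne X_i]$. It suffices to prove
$$\sum_{i\in I}\delta_i=O(D)\qquad\text{and}\qquad|J|=O(D).$$

*Step 1: the matched coordinates.* Take independent copies $X^1,X^2,X^3$ of $X$, with images $Y^1,Y^2,Y^3$. Put $Z=(X^2-X^1,X^3-X^1)$, and let $T$ be the set of coordinates on which the three copies agree. Then $Z$ determines $T$ and the entries of $X^1$ outside $T$.

For three uniform vectors, the entries on $T$ would be uniform given $Z$. Our triple has relative entropy at most $3D$ from the uniform one. The chain rule for relative entropy and subadditivity of entropy give
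$$\mathbb E_z\sum_{i\in T}\big(1-H(X^1_i\mid Z=z)\big)\le\mathbb E|T|-H(X^1\mid Z)\le3D.\tag{3.1}$$

Fix $i\in I$. Consider the event that $i\in T$ but $Y_i^1,Y_i^2,Y_i^3$ are not all equal. By hypothesis $Z$ determines $Y^2-Y^1$ and $Y^3-Y^1$. Hence it determines this event and, on the event, the three values $Y_i^1,Y_i^2,Y_i^3$.

The event splits into two cases, according as one or two of the copies have $Y_i\ne X_i$. Let $q_1$ and $q_2$ be their probabilities. The majority of the three $Y$-values equals $X_i^1$ in the first case and $-X_i^1$ in the second. Since $h(p)\le(1-p)\log\frac43+2p$, we have $1-h(p)\ge\frac12(1-p)-p$. Apply this with $p$ the conditional probability of the second case given $Z$. Coordinate $i$ then contributes at least $\frac12q_1-q_2$ to the left side of (3.1).

If $|\mathbb EX_i|\le0.2$, independence of the copies gives
$$q_1\ge\delta_i(0.4-\delta_i)^2\ge0.15\,\delta_i,\qquad q_2\le3\delta_i^2\le0.03\,\delta_i.$$
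The contribution is then at least $0.045\,\delta_i$. All contributions are nonnegative, and by (F1) at most $50D$ coordinates have $|\mathbb EX_i|>0.2$. Thus $\sum_{i\in I}\delta_i=O(D)$.

*Step 2: a correlated pair.* We use the sequential coupling of Marton [20]. Let $b_j=\mathbb E[X_j\mid X_{<j}]$. Starting from a uniform $U\in\{\pm1\}^s$, generate $X_1,X_2,\dots$ in order. Set $X_j=\operatorname{sign}b_j$ with probability $|b_j|$, and $X_j=U_j$ otherwise. The result has the law of $X$, and $\Pr[X_j\ne U_j]\le\mathbb E|b_j|$.

Let the pairs $(U_j,\tilde U_j)$ be independent with law $\nu$, where $\nu$ gives mass $3/8$ to each equal pair of signs and $1/8$ to each unequal pair. Apply the procedure to $U$ and $\tilde U$ with independent coins. This produces $X,\tilde X$ and their images $Y,\tilde Y$.

Given $X_{<j}$ and $\tilde X_{<j}$, the law of $(X_j,\tilde X_j)$ is within total variation $|b_j|+|\tilde b_j|$ of $\nu$. All masses of $\nu$ are at least $1/8$. So the $\chi^2$-divergence from $\nu$, and hence the relative entropy, is $O(b_j^2+\tilde b_j^2)$. By (F1), $(X,\tilde X)$ has relative entropy $O(D)$ from $\nu^{\otimes s}$.

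Under $\nu^{\otimes s}$, the common entries of the two vectors are uniform given their difference. Writing $\operatorname{agr}$ for the number of common entries, we obtain as in (3.1)
$$H(X\mid X-\tilde X)\ge\mathbb E\operatorname{agr}(X,\tilde X)-O(D).$$
On the other hand, $X-\tilde X$ determines $Y-\tilde Y$, so
$$H(X\mid X-\tilde X)\le H(X\mid Y)+H(Y\mid Y-\tilde Y)\le D+\mathbb E\operatorname{agr}(Y,\tilde Y).$$
Therefore $\sum_i\mathbb EY_i\tilde Y_i\ge\sum_i\mathbb EX_i\tilde X_i-O(D)$.

For $i\in I$ the terms on the two sides differ by at most $4\delta_i$, so Step 1 lets us remove them. For $i\in J$ we have $\mathbb EX_i\tilde X_i\ge\frac12-4\mathbb E|b_i|$. By (F1) and Cauchy–Schwarz,
$$\sum_{i\in J}\mathbb EY_i\tilde Y_i\ge\tfrac12|J|-O\big(\sqrt{D|J|}+D\big).\tag{3.2}$$

*Step 3: the unmatched coordinates.* Let $g_i(U)=\mathbb E[Y_i\mid U]\in[-1,1]$, and let $\lambda_i$ be its level-one weight. The Walsh expansion gives
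$$\mathbb EY_i\tilde Y_i=\sum_{Q\subseteq\{1,\dots,s\}}2^{-|Q|}\hat g_i(Q)^2\le(\mathbb EY_i)^2+\tfrac12-\tfrac14(1-\lambda_i).$$
Together with (3.2) and (F1) for $Y$, this yields
$$\sum_{i\in J}(1-\lambda_i)=O\big(\sqrt{D|J|}+D\big).\tag{3.3}$$

Call $i\in J$ *good* if $\lambda_i\ge1-\gamma$, where $\gamma$ is a small absolute constant. For good $i$, let $\phi_i$ be the $\pm1$-valued sign of $g_i$. Since $\mathbb E(1-|g_i|)\le\mathbb E(1-g_i^2)\le\gamma$, we have
$$\Pr[Y_i\ne\phi_i(U)]\le\gamma,\qquad\mathbb E(\phi_i-g_i)^2\le\gamma.$$
So $\phi_i$ has level-one weight at least $1-2\sqrt\gamma$. By (F2), for small enough $\gamma$ there are an index $j(i)$ and a sign $\varepsilon_i$ with
$$\Pr[Y_i\ne\varepsilon_iU_{j(i)}]\le0.005.$$

Call two distinct outputs $i,i'$ *twins* if $\Pr[Y_i\ne\varepsilon Y_{i'}]\le0.02$ for some sign $\varepsilon$. Twins have joint entropy at most $3/2$. A maximal family of disjoint twin pairs therefore covers a set $B$ with $|B|\le4D$, and every twin pair meets $B$. In particular, $i\mapsto j(i)$ is injective on the good outputs outside $B$.

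Suppose that such an output has $\mathbb E|b_{j(i)}|\le0.005$. Then it can be matched to $j(i)$, and maximality forces $j(i)\in I$. The outputs $i$ and $j(i)$ are then twins, so $j(i)\in B$.

Thus the good outputs outside $B$ inject into $B\cup\{j:\mathbb E|b_j|>0.005\}$, which has size $O(D)$ by (F1). The outputs in $J$ that are not good are counted by (3.3). Hence $|J|=O(\sqrt{D|J|}+D)$, which gives $|J|=O(D)$. ∎

**Remark 1.** The linear dependence on $D$ is optimal. To see this, take $X$ uniform and let $F$ replace $D$ coordinates by constants.

## 4 Algorithm

This section turns Theorem 1 into a recovery guarantee. We may assume $s\ge d$. Otherwise the decoder adds $d-s$ random modes of its own to the data and deletes them from the output.

### 4.1 Choice of Parameters

Put $q=\lceil\log^2d\rceil$. Divide $\{1,\dots,d\}$ into $10q$ *cells* of size $L$ or $L+1$. Let $P_1$ and $P_2$ be disjoint unions of $q$ cells each, so that $|P_i|=(1+o(1))d/10$. Set
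$$r=\log^{-2}d,\qquad\kappa=2\sin(\pi/N),\qquad\theta=\kappa/13,\qquad C_0=48\log N,\qquad c=\frac1{3000\,C_0C_1},$$
where $C_1\ge1$ is as in Theorem 1. We assume $s\le c\,d\log d$.

Define $\Lambda(t)=t\log(es/t)$ for $0<t\le s$, and $\Lambda(t)=\Lambda(s)$ for $t>s$. This function is nondecreasing and satisfies $\Lambda(t)\le2\sqrt{ts}$. A set of size $ks$ has at most $2^{k\Lambda(t)}$ subsets of size at most $kt$. For large $d$,
$$|P_i|\log d\ge C_0\Lambda(s),\qquad L\log d\ge C_0\Lambda(2\sqrt d),\qquad r+12r\sqrt{s/L}\le\theta.\tag{4.1}$$

### 4.2 Regularity and Separation Tests

Call $V\in\{\pm1\}^{d\times s}$ *regular* if $\|V\|\le3\sqrt s$ and, for every cell $K$ and every $\beta\in\mathbb C^s$,
$$\binom{|K|}2^{-1}\sum_{k<l,\ k,l\in K}|G(V,\beta)_{kl}|^2\ge\tfrac14\|\beta\|^2.\tag{4.2}$$
The decoder can test this property without knowing $a$.

Let $\Sigma=\{0,\pm2,\pm4\}\cup\{\zeta^u-\zeta^v:u,v\in\mathbb Z\}$. This set has at most $2N^2$ elements, and its nonzero elements have modulus at least $\kappa$.

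**Lemma 1.** *With probability $1-o(1)$, the parity matrix has the following properties.*

*(i) It is regular.*

*(ii) Any two distinct columns have inner product at most $d/10$ in absolute value.*

*(iii) Let $K$ be a nonempty union of cells. Let $z\in\Sigma^s\setminus\{0\}$ satisfy $C_0\Lambda(|z|_0)\le|K|\log d$. Then $\|A_{K'}z\|>4\theta\sqrt{|K'|}$ for every $K'\subseteq K$ with $|K'|\ge\frac56|K|$.*

*Proof.* Part (ii) follows from Hoeffding's inequality. The norm bound in (i) holds because a random $s\times s$ sign matrix has norm $(2+o(1))\sqrt s$ [3].

For (4.2), put $M_0=\binom{|K|}2$ and $\xi_j=(V_{kj}V_{lj})_{k<l}\in\{\pm1\}^{M_0}$. These vectors are independent and satisfy $\mathbb E\xi_j\xi_j^T=\mathrm{Id}$. Let $\Gamma$ be their Gram matrix with the diagonal removed.

In $\mathbb E\operatorname{tr}\Gamma^4$, each term with four distinct indices equals $M_0$. There are $O(s^3)$ other terms. Each is $O(M_0^2)$ by Hölder's and Khintchine's inequalities, because $2\Gamma_{ij}=(\sum_{k\in K}V_{ki}V_{kj})^2-|K|$ for $i\ne j$. Therefore
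$$\Pr[\|\Gamma\|>M_0/2]=O(s^4/M_0^3+s^3/M_0^2)=d^{-1+o(1)}.$$
A union bound over the cells proves (i).

For (iii), we show that at least $|K|/3$ rows of $K$ have $|(Az)_k|\ge\kappa$. At least $|K|/6$ of them then lie in $K'$, which suffices because $\kappa/\sqrt6>4\theta$. The rows are independent, so we may apply (F3) to each.

If $|z|_0\le\sqrt d$, the failure probability is at most $e^{-|K|/18}$. There are $2^{O(\sqrt d\log d)}$ such vectors.

If $|z|_0=w>\sqrt d$, the failure probability is at most $2^{|K|}d^{-|K|/6}$. The number of such vectors is at most
$$2^{\Lambda(w)}(2N^2)^w\le2^{4\Lambda(w)\log N}\le d^{|K|/12}.$$
Since $|K|\ge L=\Theta(d/\log^2d)$, the sum of these probabilities over all $z$ and all $2^{10q}$ choices of $K$ is $o(1)$. ∎

We call $V$ *typical* if it has properties (i)–(iii). By (4.1), property (iii) applies to every nonzero $z\in\Sigma^s$ when $K=P_1$ or $K=P_2$.

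### 4.3 Uniqueness of the Fit

**Theorem 2.** *With probability $1-o(1)$ the following holds. Suppose that $V'\in\{\pm1\}^{d\times s}$ is regular, $a'\in\mathbb C^s$, and*
$$|G(V,a)_{kl}-G(V',a')_{kl}|\le r\qquad\text{for all }k\ne l.\tag{4.3}$$
*Then, after a signed permutation of the columns of $V'$ and the corresponding reordering of $a'$,*
$$V'=V\qquad\text{and}\qquad\|a'-a\|\le2r.$$
*If all entries of $a$ and $a'$ equal $1$, regularity of $V'$ is not needed.*

*Proof.* Call a pair $(V',a')$ satisfying the hypotheses an *alternative* to $V$. Signed permutations preserve regularity and (4.3). We always order and sign the columns of $V'$ so that $|V-V'|_0$ is least. We call this number the *distance*, and the positions where the matrices differ the *errors*.

For $\Delta\ge\log d$, let $\mathcal B_\Delta$ be the set of typical $V$ that have an alternative at distance in $(\Delta,2\Delta]$. We claim that, for large $d$,
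$$\Pr[V\in\mathcal B_\Delta]<\log^{-2}d.\tag{4.4}$$
Suppose not. Choose one such alternative for each member of $\mathcal B_\Delta$, and let $V$ be uniform on $\mathcal B_\Delta$. Then
$$H(V)\ge ds-2\log\log d=ds-o(\Delta).\tag{4.5}$$
Here and below, $o(\cdot)$ is uniform in $\Delta$. Put $n=\Delta/d$, fix $P\in\{P_1,P_2\}$, and let $m=|P|$.

*Step 1: a short record of the rows in $P$.* These rows have at most $21n$ errors on average. Put $t=\max(126n,\sqrt d)$. Call a row of $P$ *heavy* if it has more than $t$ errors, and *light* otherwise. There are at most $\min(m/6,\,2\Delta/\sqrt d)$ heavy rows.

Order the cells of $P$ by increasing density of errors. Let $K$ be the shortest initial union of cells with $|K|\log d\ge C_0\Lambda(2t)$. It exists by (4.1), and it contains at most $21n|K|$ errors. The *record* $R$ consists of
$$V'_P,\qquad K,\qquad\text{the positions of the errors in the rows }K,\qquad\text{the set of heavy rows}.$$

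We count the possible records. The heavy rows take $O(\Delta\log d/\sqrt d)=o(\Delta)$ bits. If $t=\sqrt d$, then $K$ is a single cell and takes $\log q=o(\Delta)$ bits. Otherwise $\Delta\ge d^{3/2}/126$, and $K$ takes at most $q=o(\Delta)$ bits.

In both cases $|K|\le C_0\Lambda(252n)/\log d+L+1$. Moreover,
$$\Lambda(252n)\Lambda(21n)\le300ns,\qquad(L+1)\Lambda(21n)=O(Ln\log d)=o(\Delta).$$
The error positions thus take at most $|K|\Lambda(21n)\le300C_0c\Delta+o(\Delta)$ bits. Consequently
$$H(R)\le ms+\frac{\Delta}{10C_1}+o(\Delta).\tag{4.6}$$

*Step 2: the record determines $V_P$.* It clearly determines $V_K$. Let $K_0$ be the lowest-numbered cell in $K$. By a fixed rule, choose from $V_{K_0}$ and $V'_{K_0}$ a vector $\hat a$ such that $(V',\hat a)$ satisfies (4.3) for $k,l\in K_0$. Such a vector exists, since $a'$ is one. It is a function of $R$, because $a$ is fixed throughout.

Regularity of $V'$ gives $\|\hat a-a'\|\le4r$. Let $y_l$ and $x_l$ be the rows of $V$ and $V'$. For every set $Q$ of at least $L$ rows and every $l\notin Q$,
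$$\|A_Qy_l-V'_Q\operatorname{diag}(\hat a)x_l\|\le r\sqrt{|Q|}+12r\sqrt s\le\theta\sqrt{|Q|}.\tag{4.7}$$
This is the only use of the regularity of $V'$. In the case where all entries of $a$ and $a'$ equal $1$, take $\hat a=a$, and (4.7) holds without it.

For a light row $l\in P\setminus K$, the vector $y_l$ is the only sign vector within Hamming distance $t$ of $x_l$ that satisfies (4.7) with $Q=K$. Indeed, the difference of two such vectors would contradict Lemma 1(iii). So $R$ determines all light rows.

Now let $Q$ be the set of light rows, which has at least $5m/6$ elements. For a heavy row $l$, the vector $y_l$ is the only sign vector satisfying (4.7), by Lemma 1(iii) for $Q\subseteq P$. So $R$ determines $V_P$.

*Step 3: the rows outside $P$.* By Step 2, $V$ is a function of $R$ and $V_{P^c}$. Thus (4.5) and (4.6) give
$$H(V_{P^c}\mid R)\ge H(V)-H(R)\ge(d-m)s-\frac{\Delta}{10C_1}-o(\Delta).$$
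Choose $l$ uniformly outside $P$, independently of $V$, and put $(X,Y)=(x_l,y_l)$. By subadditivity, $H(Y\mid R)\ge H(Y\mid R,l)\ge H(V_{P^c}\mid R)/(d-m)$. Hence
$$(d-m)\big(s-H(Y\mid R)\big)\le\frac{\Delta}{10C_1}+o(\Delta).\tag{4.8}$$

Condition on $R$. The matrices $A_P$ and $V'_P\operatorname{diag}(\hat a)$ are now fixed, and every possible value of $(X,Y)$ satisfies (4.7) with $Q=P$. If four possible values have $x^1-x^2=x^3-x^4$, then
$$\|A_P(y^1-y^2-y^3+y^4)\|\le4\theta\sqrt m.$$
Lemma 1(iii) gives $y^1-y^2=y^3-y^4$. Taking the third and fourth values equal shows that $Y$ is a function of $X$. This function satisfies the hypothesis of Theorem 1.

Apply Theorem 1 for each value of $R$, and average using (4.8). We obtain a signed permutation $\pi$, depending on $R$, with
$$\mathbb E\sum_{l\notin P}|y_l-\pi x_l|_0\le\Delta/10+o(\Delta).$$

*Step 4: combining $P_1$ and $P_2$.* Apply Step 3 to both sets. For some $V\in\mathcal B_\Delta$ there are signed permutations $\pi_1,\pi_2$ with
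$$\sum_{l\notin P_1}|y_l-\pi_1x_l|_0+\sum_{l\notin P_2}|y_l-\pi_2x_l|_0\le\Delta/4.\tag{4.9}$$
Each of them pairs every column of $V'$ with a signed column of $V$. By Lemma 1(ii), two different signed columns of $V$ differ in at least $0.2d$ rows outside $P_1\cup P_2$. So (4.9) implies that at most $5\Delta/(4d)$ columns of $V'$ are paired differently by $\pi_1$ and $\pi_2$.

On the rows of $P_1$, replacing $\pi_2$ by $\pi_1$ therefore adds at most $|P_1|\cdot5\Delta/(4d)\le\Delta/4$ errors. Thus $\pi_1$ leaves at most $\Delta/2$ errors in the whole matrix. This contradicts the assumption that the distance exceeds $\Delta$, and proves (4.4).

*Step 5: the last errors.* Sum (4.4) over the $O(\log d)$ values $\Delta=2^i\log d\le ds$. With probability $1-o(1)$, the matrix $V$ is typical and every alternative is at distance at most $\log d$.

Some cell $K$ then has no errors. Applying (4.2) for $V$ on this cell gives $\|a-a'\|\le2r$. For $l\notin K$, it follows that
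$$\|A_K(y_l-x_l)\|\le r\sqrt{|K|}+6r\sqrt s\le\theta\sqrt{|K|}.$$
Since $|y_l-x_l|_0\le\log d$, Lemma 1(iii) and (4.1) give $y_l=x_l$. ∎

**Corollary 1.** *Let $V$ be uniform on $\{\pm1\}^{d\times s}$, with $s\le d^{O(1)}$, and fix $\epsilon>0$. There is an absolute constant $c>0$ such that the following hold with probability $1-o(1)$.*

*(a) If $s\le c\,d\log d$, every sign matrix $V'$ with $V'V'^T=VV^T$ is a signed column permutation of $V$.*

*(b) If $s\ge(\frac14+\epsilon)d\log d$, some sign matrix $V'$ with $V'V'^T=VV^T$ is not of this form.*

*Proof.* Part (a) is Theorem 2 with $N=2$ and all coefficients equal to $1$. The diagonal fixes the number of columns of $V'$. If $s<d$, first append the same $d-s$ random columns to both matrices.

For (b), all off-diagonal entries of $VV^T$ are at most $\sqrt s\log d$ in absolute value with probability $1-o(1)$. There are at most $2^{(1/4+o(1))d^2\log s}$ such Gram matrices. Each one with a unique factorization accounts for at most $2^ss!=2^{o(ds)}$ matrices $V$. Together they account for an $o(1)$ fraction of all $2^{ds}$. ∎

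### 4.4 Description of the Pseudocode

The algorithm first fits the parities and the coefficients. It then fixes the column signs, which $G$ does not see. Finally, it reads off the frequencies one coordinate at a time from phase shifts, following the plan of [8].

**Algorithm 1: Sparse Fourier recovery from the coordinate planes**

*Input:* $f,s,d,N,\sigma$. *Output:* $s$ pairs $(\hat{\mathbf w}_j,a'_j)$.

1. At each point appearing in (2.1), average $\lceil12\sigma^2\log^5d\rceil$ samples to obtain $\tilde f$.
2. Find a regular $V'$ and a vector $a'$ with $|G(V',a')_{kl}-\tilde f(\frac12\mathbf e_k+\frac12\mathbf e_l)|\le r/2$ for all $k\ne l$.
3. Find $u\in\{\pm1\}^s$ minimizing $\|V'_{P_1}\operatorname{diag}(a')u-(\tilde f(\frac12\mathbf e_k))_{k\in P_1}\|$. Replace $V'$ by $V'\operatorname{diag}(u)$.
4. For each $l$, choose $P\in\{P_1,P_2\}$ with $l\notin P$. Find the vector $u$ of $N$th roots of unity minimizing $\|V'_P\operatorname{diag}(a')u-(\tilde f(\frac12\mathbf e_k+\frac1N\mathbf e_l))_{k\in P}\|$. Let $\hat w_{j,l}$ be the integer in $[-N/2,N/2)$ with $\zeta^{\hat w_{j,l}}=u_j$.

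### 4.5 Accuracy and Sampling Complexity for Random Frequencies

**Theorem 3.** *Fix an even $N$ and $\sigma>0$. There is $c=c(N)>0$ such that the following holds for all $s\le c\,d\log d$ and all coefficients with $|a_j|\ge1$. Algorithm 1 takes $O(d^2\log^5d)$ nonadaptive samples in the coordinate planes. With probability $1-o(1)$, it returns all frequencies exactly, and it returns the coefficient vector with Euclidean error at most $2\log^{-2}d$.*

*Proof.* There are at most $2d^2$ sample points. By (2.2), all averages are within $r/2$ of their true values with probability $1-o(1)$. Assume this, together with the conclusions of Lemma 1 and Theorem 2.

The true pair $(V,a)$ is feasible in line 2. By Theorem 2, the pair found there satisfies, after reordering, $V'=V\operatorname{diag}(\varepsilon)$ for a sign vector $\varepsilon$, and $\|a'-a\|\le2r$.

Absorb $\varepsilon$ into the unknown of line 3. By (2.1), that line then fits $V_P\operatorname{diag}(a')u$ to data within $\frac r2\sqrt{|P|}$ of $A_Pu^*$, where $P=P_1$ and $u^*=(1,\dots,1)$. For every $u$ with unimodular entries,
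$$\|V_P\operatorname{diag}(a')u-A_Pu\|\le6r\sqrt s.$$
The minimizer therefore satisfies
$$\|A_P(u-u^*)\|\le r\sqrt{|P|}+12r\sqrt s\le\theta\sqrt{|P|}.$$
Lemma 1(iii) gives $u=u^*$, so $V'=V$ after line 3. The same argument applies to line 4 with $u^*=(\zeta^{w_{j,l}})_j$. ∎

**Remark 2.** No upper bound on the dynamic range of the coefficients is needed. Once averaged, the noise may also be adversarial, since the proof uses only the bound $r/2$.

## 5 Theoretical Evaluation

This section shows that the sparsity in Theorem 3 has the best possible order, and that polynomial time comes within a logarithmic factor of it.

Let $\Phi$ be the $dN\times s$ matrix whose entry in row $(k,u)$ and column $j$ is $1$ if $w_{j,k}=u$, and $0$ otherwise. Put
$$M=\Phi\operatorname{diag}(a)\Phi^T.$$
For $k\ne l$, block $(k,l)$ of $M$ lists the Fourier coefficients of the restriction of $f$ to the $(k,l)$ plane. Block $(k,k)$ is diagonal and lists those of the restriction to the $k$th axis.

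### 5.1 Optimality of the Sparsity

**Theorem 4.** *Fix $\gamma>0$, and suppose that $s\le d^\gamma$ and $|a_j|\le d^\gamma$ for all $j$. Any algorithm taking at most $d^\gamma$ noisy samples in the coordinate planes recovers all frequencies with probability $O(d\log d/s)$. This holds even if it is adaptive and knows the coefficients.*

*Proof.* Round the real and imaginary parts of $M$ to multiples of $d^{-\gamma}$, obtaining $\hat M$. Then $H(\hat M)=O(d^2\log d)$.

Computing the mean of a sample from $\hat M$ instead of $M$ changes it by at most $N^2d^{-\gamma}$. By the chain rule, the relative entropy between the two resulting transcripts is $O(d^\gamma\cdot d^{-2\gamma})=O(1)$. The mutual information between the frequencies and the transcript is therefore at most $H(\hat M)+O(1)$.

An output is correct for at most $s!$ of the $N^{ds}$ ordered frequency lists. Fano's inequality bounds the success probability by
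$$\frac{O(d^2\log d)}{ds\log N-\log s!}=O\Big(\frac{d\log d}{s}\Big).\qquad∎$$

### 5.2 Runtime Complexity

Algorithm 1 takes exponential time. The test signals of [8], however, have coefficients drawn from the unit circle. Since $\Phi$ is real, $M$ and $\overline M$ then have the same factors with different weights. The classical simultaneous diagonalization of Jennrich [12] (see also [13]) applies to this pair, so third-order data are unnecessary.

**Theorem 5.** *Fix $\epsilon>0$. Let $s\le(1-\epsilon)(N-1)d$, and let the $a_j$ be independent and uniform on the unit circle. With probability $1-o(1)$, all frequencies can be recovered from $d^{O(1)}$ noisy samples in the coordinate planes, using $d^{O(1)}$ arithmetic operations.*

*Proof.* Fix $j$ and condition on the other columns of $\Phi$. Let $\Pi$ be the orthogonal projection onto the vectors that are orthogonal to those columns and sum to zero in each block. Its rank is at least $\epsilon d$, and
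$$\mathbb E\|\Pi\Phi_j\|^2=\operatorname{rank}(\Pi)/N.$$
Talagrand's inequality [14] states that a convex 1-Lipschitz function of independent blocks of bounded diameter deviates from its median by $t$ with probability at most $4e^{-\Omega(t^2)}$. Hence $\|\Pi\Phi_j\|\ge1$ except with probability $e^{-\Omega(d)}$.

With probability $1-o(1)$, every column is therefore at distance at least $1$ from the span of the others. Then $\Phi$ has full column rank, and every row of its pseudoinverse $\Phi^+$ has norm at most $1$. With probability $1-O(1/d)$, the numbers $a_j^2$ are also pairwise at least $d^{-3}$ apart. Now
$$T:=M\,\overline M^{\,+}=\Phi\operatorname{diag}(a_1^2,\dots,a_s^2)\Phi^+.$$
Its nonzero eigenvalues are simple, with eigenvectors $\Phi_j$. Its spectral projections have norm at most $\sqrt d$.

By (2.2) and two-dimensional DFTs, we can estimate $M$ within $\eta=d^{-C}$ in norm from polynomially many samples, for any fixed $C$. Truncate the estimate to rank $s$, and form $\tilde T$ as above. For matrices of equal rank, Wedin's inequality [22] gives
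$$\|M_1^+-M_2^+\|\le2\|M_1^+\|\,\|M_2^+\|\,\|M_1-M_2\|.$$
Since $\|M\|\le sd$ and $\|M^+\|\le s$, we get $\|\tilde T-T\|\le d^{O(1)}\eta$.

The resolvent of $T$ has norm $d^{O(1)}$ on circles of radius $d^{-3}/3$ about its eigenvalues. Integrating over these circles shows that the corresponding spectral projections of $\tilde T$ and $T$ differ by $d^{O(1)}\eta$. The exponents here do not depend on $C$.

For large $C$, take the eigenvectors of the $s$ eigenvalues of $\tilde T$ of largest modulus, and scale each so that its entries sum to $d$. They lie within $1/4$ of the columns of $\Phi$, and rounding recovers the frequencies. ∎

## 6 Conclusion

At fixed even bandwidth, noisy samples on the coordinate planes determine $\Theta(d\log d)$ random modes, although parallel projections isolate nothing beyond $O(\log d)$ modes. In that range the curse of small bandwidth comes from the decoder, since the samples still contain the whole spectrum. For random phases, order $d$ modes can be extracted in polynomial time.

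Three questions remain open. We do not know whether the constant $\frac14$ in Corollary 1(b) is the true threshold. We do not know whether polynomial-time recovery from noisy samples is possible beyond $(N-1)d$ modes. Finally, for points with a fixed number $p\ge3$ of nonzero coordinates, the proof of Theorem 4 gives the upper bound $O(d^{p-1}\log d)$, and we have not proved a matching recovery theorem.
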